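# Compressive Off-the-Grid Recovery Without Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse measure can be estimated from a few randomly drawn Fourier coefficients by total variation regularization. The known guarantees ask the spikes to be separated, by a distance that often grows with their number. We remove this assumption. On the torus, every $s$-sparse measure that the convex program recovers from *all* frequencies up to $(1-\varepsilon)f_c$ is also recovered, with probability $1-\rho$, from $O_{d,\varepsilon}(s\log(sf_c/\rho))$ random frequencies up to $f_c$. The signs are arbitrary, no nondegeneracy is assumed, and the hypothesis is necessary up to the factor $1-\varepsilon$. The sampling theorem extends to $\mathbb R^d$ and to any frequency distribution bounded below near the origin. In particular, it covers nonnegative measures whose atoms are arbitrarily close. We also show that at this level of generality the constant cannot be polynomial in the dimension.

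## 1. Introduction

### 1.1 Compressive Recovery from Fourier Features

Let $G$ be $\mathbb T^d$ or $\mathbb R^d$. The frequency domain $\Omega$ is respectively $\mathbb Z^d$ or $\mathbb R^d$, with counting or Lebesgue measure $\mathrm d\omega$. Write
$$e_\omega(x)=e^{2\pi \mathrm i\langle\omega,x\rangle},\qquad \hat\mu(\omega)=\int\bar e_\omega\,\mathrm d\mu,\qquad B_R=\{\omega\in\Omega:\|\omega\|_\infty\le R\}.$$
Let $\mathcal X\subset G$ be compact and contained in a cube of side $D$, with $D=1$ on the torus. The unknown is a measure $\mu_0=\sum_{i=1}^s a_i\delta_{x_i}$, with distinct $x_i\in\mathcal X$ and $a_i\in\mathbb C\setminus\{0\}$. It is observed through
$$\Phi\mu=m^{-1/2}\big(\alpha(\omega_k)\hat\mu(\omega_k)\big)_{k=1}^m,$$
where the $\omega_k$ are i.i.d. with law $\Lambda$ and $\alpha$ is a known weight. This model includes:

- *off-the-grid compressed sensing*, where $G=\mathbb T^d$ and $\Lambda$ is supported in $B_{f_c}$;
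- *random Fourier features*, where $G=\mathbb R^d$ and $\Lambda$ is, for instance, Gaussian;
- *sketching of location mixtures*, where $\alpha$ is the Fourier transform of the template density.

Given data $y$, the Beurling Lasso (BLASSO) and its noiseless version are
$$\min_{\mu\in\mathcal M(\mathcal X)}\tfrac12\|\Phi\mu-y\|^2+\lambda|\mu|(\mathcal X),\tag{$\mathcal P_\lambda$}$$
$$\min_{\mu\in\mathcal M(\mathcal X)}\{|\mu|(\mathcal X):\Phi\mu=\Phi\mu_0\}.\tag{$\mathcal P_0$}$$
We ask which measures these programs recover when $m$ is proportional to $s$, up to a logarithm.

### 1.2 Previous Works

With all frequencies in $B_{f_c}$, recovery under a minimum separation was proved by Candès and Fernandez-Granda (2014). Tang et al. (2013) treated random frequencies in dimension one, for separated spikes with random signs.

Our starting point is Theorem 7 of Poon, Keriven and Peyré (2018), cited below as PKP. It allows arbitrary signs and general features whose kernel is "acceptable". For fixed $d$ and the Fejér kernel, it requires
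$$m\gtrsim s\big(\log s\,\log(s/\rho)+\log f_c\,\log(1/\rho)\big).$$
The required separation is $5\sqrt d\,s^{1/4}/f_c$ for the Fejér kernel, and of order $\sigma\sqrt{\log(sd)}$ for the Gaussian kernel. Later work expresses the separation in the Fisher metric and refines the bounds (Poon et al., 2019, 2023), or checks it on an auxiliary kernel (De Castro et al., 2025). All these results keep a separation condition, which they use to invert the Gram matrix of the features and their gradients at the spikes.

Separation is known to be unnecessary for nonnegative measures when the measurements are structured (De Castro and Gamboa, 2012; Eftekhari et al., 2018; Ferreira Da Costa and Chi, 2020). Those proofs use Chebyshev systems or sums of squares, which a small random set of frequencies does not provide. Other results without separation concern different estimators, with consecutive samples (Ostrovskii, 2026) or Gaussian projections (Wu et al., 2026). We know of no near-linear guarantee for the BLASSO with i.i.d. frequencies and arbitrarily close spikes.

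### 1.3 Contributions

Our main contribution (Theorem 6) improves Theorem 7 of PKP for Fourier features, the class that contains its three examples. Kernel decay and separation are replaced by one hypothesis: some band-limited certificate exists, however degenerate. The sampling bound has a single logarithm and does not depend on the distances between spikes.

Our second contribution (Proposition 4) verifies this hypothesis for signed measures made of tight clusters. For isolated spikes it gives a separation $C\log(2d)/f_c$, independent of $s$.

The price is a constant exponential in $d$, where the Fejér and Gaussian bounds of PKP are polynomial. Our third contribution (Proposition 8) shows that a polynomial constant is impossible once separation is dropped.

## 2. Dual Certificates

Throughout, $C$ and $c$ are positive absolute constants whose values may change. The spectrum of a function is the support of its distributional Fourier transform. Distances on $G$ are measured in $\|\cdot\|_\infty$, and $\operatorname{sign}(a)=a/|a|$.

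### 2.1 Certificates and Robustness

A dual certificate is a function
$$\eta=\Phi^*p=m^{-1/2}\sum_kp_k\overline{\alpha(\omega_k)}e_{\omega_k}$$
with $|\eta|\le1$ on $\mathcal X$ and $\eta(x_i)=\operatorname{sign}(a_i)$. The following estimate is of a standard type (Burger and Osher, 2004; PKP, Theorem 1).

**Theorem 1** *Let $\eta=\Phi^*p$ be a dual certificate with $\|p\|\le P$. Let $\mu=\mu_0+\tilde\mu$ with $\tilde\mu\in\mathcal M(\mathcal X)$, let $\|y-\Phi\mu\|\le\delta$, and take $\lambda=\delta/P>0$. Every solution $\mu_\lambda$ of $(\mathcal P_\lambda)$ satisfies*
$$\int(1-|\eta|)\,\mathrm d|\mu_\lambda|\le2P\delta+2|\tilde\mu|(\mathcal X),\qquad\|\Phi(\mu_\lambda-\mu)\|\le4\delta+|\tilde\mu|(\mathcal X)/P.$$

### 2.2 A Margin Adapted to Close Spikes

When spikes merge, $1-|\eta|$ cannot keep a fixed curvature. We need a margin that flattens with it.

For $r>0$, let $n=r$ on $\mathbb R^d$ and $n=\lceil r\rceil$ on $\mathbb T^d$, and set
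$$\vartheta_r(\xi)=\prod_{j=1}^d\frac{(n-|\xi_j|)_+}{n^2},\qquad K_r=\int e_\xi\,\vartheta_r(\xi)\,\mathrm d\xi.$$
Then $\vartheta_r$ is a probability density on $\Omega$, supported in $B_r$ and bounded by $r^{-d}$. The Fejér kernel $K_r$ takes values in $[0,1]$ and satisfies
$$\int_GK_r^2\le r^{-d},\qquad 1-K_r(x)\ge c\min(1,r\|x\|_\infty)^2,\tag{1}$$
where the second bound needs $r>1$ on the torus.

Let $\psi_r(x)$ be the unit vector $\xi\mapsto e_\xi(x)$ of $L^2(\vartheta_r)$. Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{\psi_r(x_i)\}_i$, and define
$$F_r(x)=\|(I-\Pi)\psi_r(x)\|^2.$$
This is the MUSIC function (Schmidt, 1986). If $(u_l)$ is an orthonormal basis of the range of $\Pi$, then $1-F_r=\sum_l|\int\bar u_l(\xi)e_\xi\,\vartheta_r(\xi)\,\mathrm d\xi|^2$. With Plancherel's identity, this gives
$$0\le F_r\le1,\qquad F_r(x_i)=0,\qquad \operatorname{spec}(1-F_r)\subset B_{2r},\qquad\int_G(1-F_r)\le sr^{-d}.\tag{2}$$
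Ostrovskii (2026) uses the same properties to build reproducing filters.

## 3. Main Contributions

### 3.1 Resolvable measures

**Definition 2 (Resolvable measure)** *The measure $\mu_0$ is $R$-resolvable if some continuous $g:G\to\mathbb C$ with spectrum in $B_R$ satisfies $|g|\le1$ and $g(x_i)=\operatorname{sign}(a_i)$ for all $i$.*

For $\mathcal X=\mathbb T^d$, duality shows that this holds exactly when $\mu_0$ solves the *full problem*
$$\min\{|\mu|(\mathcal X):\hat\mu=\hat\mu_0\text{ on }B_R\}.\tag{$\mathcal F_R$}$$

**Proposition 3 (Nonnegative measures)** *If all $a_i>0$, then $\mu_0$ is $R$-resolvable for every $R\ge0$.*

Indeed, $g=1$ works. For $R>0$ one may also take $g=1-\prod_i(1-K_{R/s}(\cdot-x_i))$. By (1), this function is smaller than 1 off the support, provided $R>s$ on the torus.

**Proposition 4 (Signed clusters)** *Let $\Delta=Ck\log(2kd)/R$, and assume $\Delta\le1$ on the torus. Suppose the spikes form groups of at most $k$ points, with a common sign in each group. Suppose each group lies within $1/(4dR)$ of a center, and the centers are $\Delta$-separated. Then $\mu_0$ is $R$-resolvable, and*
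$$F_R(x)\ge c^{\,d+k}\prod_{i}\min\big(1,R\|x-x_i\|_\infty/k\big)^2,\tag{3}$$
*where the product runs over the group whose center is nearest to $x$.*

**Remark 5 (Cluster size)** The dependence on $k$ is sharp up to the logarithm. In dimension one, suppose $g=1$ at $x_1,\dots,x_k$ and $g(x)=-1$. Lagrange's remainder formula and Bernstein's inequality, applied to $\operatorname{Re}g$, give $2\le(2\pi R\max_i|x-x_i|)^k/k!$. Hence $\max_i|x-x_i|\ge k/(2\pi eR)$.

### 3.2 Main results

Fix $T>0$, an integer on the torus, and let $U$ be the uniform probability on $B_T$. Our only assumption on the measurements is
$$\Lambda\ge\beta U\ \text{ for some }\beta>0,\qquad|\alpha|\ge1\text{ on }B_T.\tag{4}$$
Any positive lower bound on $|\alpha|$ reduces to this one by rescaling the data. For $\varepsilon\in(0,1]$, put
$$r=\varepsilon T/8,\qquad F=F_r,\qquad\|\nu\|_{\rm low}^2=\int_{B_{T-6r}}|\hat\nu|^2\,\mathrm dU.$$

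**Theorem 6** *Assume (4). Let $\mu_0$ be $(1-\varepsilon)T$-resolvable, with $g$ as in Definition 2. Let $\rho\in(0,1)$ and*
$$m\ \ge\ \frac1\beta\Big(\frac C\varepsilon\Big)^{2d}\,s\,\log\frac{s(2+TD)}{\varepsilon\rho}.\tag{5}$$
*With probability at least $1-\rho$, the following hold.*

*(a) There is $\eta=\Phi^*p$, with $\|p\|\le P:=C(24/\varepsilon)^{d/2}\sqrt{s/\beta}$, such that*
$$|\eta-g(1-F)|\le F/2\quad\text{on }\mathcal X.$$
*In particular, $\eta$ is a dual certificate and $1-|\eta|\ge\frac12\max(F,1-|g|)$.*

*(b) Every $\nu\in\mathcal M(\mathcal X)$ satisfies*
$$\|\nu\|_{\rm low}\le C\beta^{-1/2}\|\Phi\nu\|+C^d\int F\,\mathrm d|\nu|.$$

**Corollary 7** *On the same event:*

1. *If $G=\mathbb R^d$, then $\mu_0$ is the unique solution of $(\mathcal P_0)$.*
2. *If $G=\mathbb T^d$, then $\mu_0$ solves $(\mathcal P_0)$, and every solution of $(\mathcal P_0)$ solves $(\mathcal F_{(1-\varepsilon)T})$. Thus uniqueness passes from the full problem to the sampled one.*
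3. *In the setting of Theorem 1,*
$$\int F\,\mathrm d|\mu_\lambda|+\|\mu_\lambda-\mu\|_{\rm low}\le C^d\big(P\delta+|\tilde\mu|(\mathcal X)\big).$$

**Necessity of the hypothesis.** Let $\mathcal X=\mathbb T^d$ and $\Lambda=U$. If $\mu_0$ solves $(\mathcal P_0)$ for even one draw, it solves $(\mathcal F_T)$, which has more constraints. It is then $T$-resolvable. Only the factor $1-\varepsilon$ separates our hypothesis from a necessary one.

**Dependency in $d$.** For fixed $d$, $\varepsilon$ and $\beta$, the bound (5) has the order of the on-grid theorem of Candès et al. (2006). Its constant must grow faster than any power of $d$.

**Proposition 8** *Let $G=\mathbb R^d$, let $\Lambda$ have a density, and let $\mathcal X$ contain a neighborhood of $0$. For each integer $1\le k\le\sqrt d/4$, there is a probability measure $\mu_0$ with $s\le2(2d)^k$ atoms and the following property. If $m\le\binom d{2k}$, then with probability at least $0.99$ another probability measure on $\mathcal X$ has the same measurements.*

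For fixed $k$ and large $d$, recovery therefore fails with a constant times $s^2$ measurements. For $k=\lfloor\sqrt d/4\rfloor$, it fails with $2^{k-1}s$ measurements, since $\binom d{2k}\ge(d/2k)^{2k}$.

### 3.3 Sketch of proof

The function $g(1-F)$ is a band-limited certificate with margin $F$ and energy of order $s$. We must reproduce it from the sampled frequencies with error at most $F/2$. Near a cluster, this tolerance is arbitrarily small.

*Step I: auxiliary nodes.* We find $O_{d,\varepsilon}(s)$ nodes such that any band-limited function vanishing on them is bounded by a constant times its local size times $F$, up to an arbitrarily small slack. This replaces interpolation of values and gradients at the spikes. The proof is a trace estimate, so no condition number appears.

*Step II: weights.* Exponential sums on these nodes may concentrate near the boundary of $B_T$, where sampling misses them. We build a weight that bounds their leverage scores and is at least $1/2$ away from the boundary.

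*Step III: golfing.* We use the golfing scheme of Gross (2011) and Candès and Plan (2011), which PKP brought to this problem. Each round samples a target and interpolates the error on the nodes. The interpolant has small energy but may have tall peaks. We remove them with a narrow-band multiplier, which preserves the interpolation and barely enlarges the spectrum.

### 3.4 Examples

**Discrete Fourier.** For uniform sampling on $B_{f_c}$, take $T=f_c$ and $\beta=1$. For the Fejér weights of PKP and $\varepsilon\le1/2$, take $T=\lfloor(1-\varepsilon)f_c\rfloor$ and $\beta=(c\varepsilon^3)^d$. In both cases,
$$m\ge C^ds\log(sf_c/\rho)$$
suffices for every nonnegative measure with $s\le cf_c$. It also suffices for arbitrary signs at separation $C\log(2d)/f_c$.

In the signed case, apply Proposition 4 with $R=r$ and $k=1$. Then (3) gives the nondegeneracy conditions of (PKP, Theorem 1), with constants independent of $s$. Uniqueness also follows: (3) forces solutions onto the support, and (3) with one spike removed shows that the $\psi_r(x_i)$ are linearly independent.

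For $d=1$ and $R\ge10^3$, separation $1.26/R$ implies $R$-resolvability (Fernandez-Granda, 2016). Theorem 6 transfers this constant to random sampling with arbitrary signs, up to the factor $1-\varepsilon$.

**Continuous Fourier.** The Gaussian kernel of width $\sigma$ corresponds to $\Lambda=\mathcal N(0,(2\pi\sigma)^{-2}I)$. For any $t>0$, condition (4) holds with
$$T=t/(2\pi\sigma),\qquad\beta=\big(t\sqrt{2/\pi}\,e^{-t^2/2}\big)^d.$$
Taking $t=1$, every nonnegative $s$-sparse measure is recovered from $C^ds\log(s(2+D/\sigma)/\rho)$ features. Signed measures with any fixed separation $\Delta>0$ are covered by taking $t$ of order $\max(1,(\sigma/\Delta)\log(2d))$. The separation no longer grows with $s$.

**Mixture model learning.** For a mixture $\sum_ia_i\mathcal N(x_i,I)$, take $\sigma=t=1$ above and $\alpha(\omega)=e^{d/2}e^{-2\pi^2\|\omega\|_2^2}$. A sketch of size $C^ds\log(s(2+D)/\rho)$ then yields the bounds of Corollary 7, wherever the means lie in $\mathcal X$.

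## 4. Conclusion

In fixed dimension, random subsampling of Fourier data costs the BLASSO one logarithm in the number of measurements and an arbitrarily small fraction of its bandwidth. It imposes no separation of its own. Our theorem concerns a fixed measure and Fourier features, and it does not address exact support stability under noise. The optimal dimensional constant lies between $e^{c\sqrt d}$ and $C^d$ and remains to be determined.

## Appendix A. Proofs of Theorem 1 and Corollary 7

**Proof of Theorem 1.** Let $I=\int(1-|\eta|)\,\mathrm d|\mu_\lambda|$ and $z=\Phi\mu_\lambda-y$. We have
$$|\mu_\lambda|(\mathcal X)\ge I+\operatorname{Re}\!\int\bar\eta\,\mathrm d\mu_\lambda,\qquad|\mu|(\mathcal X)\le\operatorname{Re}\!\int\bar\eta\,\mathrm d\mu+2|\tilde\mu|(\mathcal X).$$
Compare the objective at $\mu_\lambda$ and at $\mu$, and complete the square:
$$\lambda I+\tfrac12\|z+\lambda p\|^2\le2\lambda|\tilde\mu|(\mathcal X)+\tfrac12(\delta+\lambda P)^2.$$
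With $\lambda=\delta/P$, this bounds $I$ as claimed. It also gives $\|z+\lambda p\|\le2\delta+|\tilde\mu|(\mathcal X)/P$, and the triangle inequality concludes. ∎

**Proof of Corollary 7.** The certificate shows that $\mu_0$ solves $(\mathcal P_0)$ and that any solution $\mu$ satisfies $\int(1-|\eta|)\,\mathrm d|\mu|=0$. Hence $\int F\,\mathrm d|\mu-\mu_0|=0$, and (b) gives $\hat\mu=\hat\mu_0$ on $B_{T-6r}$. This proves item 2. On $\mathbb R^d$ the two transforms are entire, which proves item 1. Item 3 follows from Theorem 1 and (b) applied to $\mu_\lambda-\mu$. ∎

## Appendix B. Concentration inequalities

**Lemma 9 (Pinelis, 1994, Theorem 4.1)** *Let $Z_k$ be i.i.d. in a separable Hilbert space, with $\|Z_1\|\le b$ and $\mathbb E\|Z_1\|^2\le\sigma^2$. For $t\ge2$,*
$$\Big(\mathbb E\Big\|\frac1n\sum_{k=1}^nZ_k-\mathbb EZ_1\Big\|^t\Big)^{1/t}\le C\Big(\sigma\sqrt{\frac tn}+\frac{bt}n\Big).$$

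**Lemma 10 (Tropp, 2015, Theorem 5.1.1)** *Let $Z_k$ be i.i.d. Hermitian $N\times N$ matrices with $0\preceq Z_1\preceq\kappa I$ and $\mathbb EZ_1=I$. Then $\frac1n\sum_{k\le n}Z_k\succeq\frac12I$ with probability at least $1-Ne^{-n/(8\kappa)}$.*

## Appendix C. Auxiliary nodes

On both groups, $|B_r|\ge r^d$, $(2T)^d\le|B_T|\le(3T)^d$ and $|B_{2T}|\le(5T)^d$.

Let $\omega$ be uniform on $B_{2T}$, and let $\xi,\xi'$ have density $\vartheta=\vartheta_r$, all independent. Denote by $W$ the density of $\omega+\xi+\xi'$ and by $W'$ that of $\omega+\xi'$.

**Lemma 11** *We have $W\ge(10T)^{-d}$ on $B_{2T}$. For every $\xi_0\in\Omega$,*
$$\vartheta(\xi_0)\int_{W>0}\frac{W'(\zeta-\xi_0)}{W(\zeta)}\,\mathrm d\zeta\le(92T/r)^d.$$

**Proof** Both statements tensorize, so take $d=1$. Let $n\le T$ be the parameter in the definition of $\vartheta$, and assume $|\xi_0|<n$.

By the symmetry of $\xi+\xi'$, we have $W\ge1/(2|B_{2T}|)$ on $B_{2T}$. Since $W'\le1/|B_{2T}|$, this region contributes at most $10T/r$.

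Next write $\zeta=2T+2n-v$ with $0<v<2n$, and put $t=n-\xi_0$. Let $Z=n-\xi$ and $Z'=n-\xi'$. Then
$$\frac{W'(\zeta-\xi_0)}{W(\zeta)}\le\frac{\mathbb P(Z\le v-t)}{\mathbb P(Z+Z'\le v)}.$$
The numerator vanishes unless $v>t$. In that case, integrating or summing the triangular density gives
$$\mathbb P(Z\le v-t)\le\frac{v^2}{2n^2},\qquad\mathbb P(Z+Z'\le v)\ge\mathbb P(Z\le v/2)^2\ge\Big(\frac{v^2}{9n^2}\Big)^2.$$
In the discrete case we used $t\ge1$ and $v\ge2$. The ratio is thus at most $41n^2/v^2$, whose integral or sum over $v>t$ is at most $41n^2/t$. Since $\vartheta(\xi_0)\le t/n^2$, the region $\zeta>2T$ contributes at most 41. The region $\zeta<-2T$ is symmetric, and $10T/r+82\le92T/r$. ∎

Define the local size of a bounded function $u$ by
$$[u]_x^2=\int_G|u(y)|^2K_T(y-x)^2\,\mathrm dy\Big/\int_GK_T^2.$$

**Lemma 12** *For every $\tau>0$, there is a set $Y\subset G$ with $|Y|\le10s(92T/r)^d$ and the following property. Every bounded continuous $u$ that has spectrum in $B_T$ and vanishes on $Y$ satisfies*
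$$|u(x)|\le3\cdot10^{d/2}\,(F(x)+\tau)\,[u]_x\qquad\text{for all }x\in G.$$

**Proof** Write $\mathbf e_x\in L^2(W)$ for the function $\zeta\mapsto e_\zeta(x)$.

*A subspace close to every $\mathbf e_x$.* The map $(Jf)(\omega,\xi,\xi')=f(\omega+\xi+\xi')$ is an isometry from $L^2(W)$ into the tensor product of the three $L^2$ spaces. Set
$$\mathcal D=J^*(I-I\otimes\Pi^\perp\otimes\Pi^\perp)J.$$
Then $0\preceq\mathcal D\preceq I$. Since $J\mathbf e_x$ is an elementary tensor, $\langle\mathbf e_x,(I-\mathcal D)\mathbf e_x\rangle=F(x)^2$.

We have $I-\Pi^\perp\otimes\Pi^\perp\preceq\Pi\otimes I+I\otimes\Pi$. By symmetry, $\operatorname{tr}\mathcal D\le2\sum_l\|A_l\|_{\rm HS}^2$, where $A_l:L^2(W)\to L^2(W')$ is
$$A_lf(\zeta')=\int f(\zeta'+\xi)\,\bar u_l(\xi)\,\vartheta(\xi)\,\mathrm d\xi.$$
Its kernel with respect to $W(\zeta)\,\mathrm d\zeta$ is $(\bar u_l\vartheta)(\zeta-\zeta')/W(\zeta)$. Lemma 11 gives
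$$\|A_l\|_{\rm HS}^2=\int|u_l(\xi)|^2\vartheta(\xi)\Big[\vartheta(\xi)\int\frac{W'(\zeta-\xi)}{W(\zeta)}\,\mathrm d\zeta\Big]\mathrm d\xi\le(92T/r)^d.$$
Let $V_0$ be spanned by the eigenvectors of $\mathcal D$ with eigenvalue above $1/2$. Then
$$\dim V_0\le M:=\lceil4s(92T/r)^d\rceil,\qquad\operatorname{dist}(\mathbf e_x,V_0)^2\le2F(x)^2.$$

*From the subspace to nodes.* We use maximal volume with oversampling; see Neumayer and Ullrich (2026) for sharp results of this kind. The vectors $z_x=\mathbf e_x/(F(x)+\tau)$ are bounded and lie within $\sqrt2$ of $V_0$. Let $d_j$ be the supremum of the Gram determinants of $j$ of them.

Consider an invertible Gram matrix $\Gamma$ of $2M$ such vectors. By the Eckart–Young theorem, its $M$ smallest eigenvalues sum to at most $4M$. Hence $\operatorname{tr}\Gamma^{-1}\ge M/4$, and some diagonal entry of $\Gamma^{-1}$ is at least $1/8$. Cramer's rule gives $d_{2M}\le8d_{2M-1}$.

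If $d_{2M-1}>0$, choose $2M-1$ nodes whose determinant is at least $\frac89d_{2M-1}$. Adding a vector multiplies the determinant by its squared distance to the span, so all these distances are at most 3. If $d_{2M-1}=0$, fewer nodes span all the $z_x$. In both cases, $V=\operatorname{span}\{\mathbf e_y:y\in Y\}$ satisfies
$$\operatorname{dist}_{L^2(W)}(\mathbf e_x,V)\le3(F(x)+\tau).$$

*Conclusion.* Let $\phi$ be the Fourier transform of $u\,K_T(\cdot-x)$. It is supported in $B_{2T}$, and $\int|\phi|^2\le T^{-d}[u]_x^2$. Fourier inversion gives $u(x)=\int\phi\,(\mathbf e_x-v)\,\mathrm d\omega$ for every $v\in V$. Apply Cauchy–Schwarz and the lower bound on $W$. ∎

## Appendix D. Admissible weights

Fix $\tau$, $Y$ and $V$ as above, and regard $V$ as a space of functions on $\Omega$. It is invariant under translation. Let $N=|Y|$ and $\kappa\ge2N/U(B_r)$, with $\kappa$ an integer.

An upper semicontinuous $w:\Omega\to[0,1]$ supported in $B_T$ is *admissible* if
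$$w(\omega)|v(\omega)|^2\le\kappa\int w|v|^2\,\mathrm dU\qquad(v\in V,\ \omega\in\Omega).\tag{6}$$
A translate of an admissible weight is admissible if its support stays in $B_T$. So is the dilation
$$w^{[t]}(\omega)=\sup_{\zeta\in B_t}w(\omega+\zeta),$$
under the same support condition, because the right side of (6) increases with the weight.

Reweighting to cap leverage scores is an idea of Cohen et al. (2015), and Avron et al. (2019) bound such scores using translation invariance. The functional below comes from robust scatter estimation (Kent and Tyler, 1991).

**Lemma 13** *There is an admissible weight supported in $B_{T-4r}$ that is at least $1/2$ on $B_{T-6r}$.*

**Proof** Let $\gamma(\omega)=(e_\omega(y))_{y\in Y}$. For $\theta>0$, the functional
$$\Xi\mapsto\kappa\int_{B_r}\log(1+\gamma^*\Xi\gamma/\kappa)\,\mathrm dU+\theta\operatorname{tr}\Xi-\log\det\Xi$$
has a minimizer $\Xi_\theta\succ0$. Put $w_\theta=(1+\gamma^*\Xi_\theta\gamma/\kappa)^{-1}$ on $B_r$, and zero elsewhere. Stationarity and the definition of $w_\theta$ give
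$$\Xi_\theta^{-1}=\int w_\theta\gamma\gamma^*\,\mathrm dU+\theta I,\qquad w_\theta\,\gamma^*\Xi_\theta\gamma=\kappa(1-w_\theta)\ \text{ on }B_r.$$
Multiply the first identity by $\Xi_\theta$ and take traces. This yields $\kappa\int_{B_r}(1-w_\theta)\,\mathrm dU\le N$, so $w_\theta$ has mean at least $1/2$ on $B_r$. For $v=b^*\gamma$, Cauchy–Schwarz gives
$$w_\theta|v|^2\le\kappa\Big(\int w_\theta|v|^2\,\mathrm dU+\theta\|b\|^2\Big).$$

As $\theta\to0$, a subsequence of $w_\theta$ converges uniformly. On $\mathbb Z^d$ this holds because $B_r$ is finite. On $\mathbb R^d$, take a weak-$*$ limit $w_*$, which is nonzero. A nontrivial exponential sum vanishes only on a null set, so $\int w_*\gamma\gamma^*\,\mathrm dU\succ0$. Thus $\Xi_\theta$ converges, and $w_\theta$ converges uniformly.

The limit is admissible and is at least $1/2$ at some point. Translate that point to the origin, which leaves the support in $B_{2r}$. Then dilate by $T-6r$. ∎

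## Appendix E. Proof of Theorem 6: a weighted golfing scheme

In this appendix, $\int_G$ denotes integration against $|B_T|\,\mathrm dx$. If $u=\int q(\omega)e_\omega\,\mathrm dU(\omega)$, we call $q$ the coefficient of $u$. With this normalization,
$$\int_G|u|^2=\int|q|^2\,\mathrm dU,\qquad\|q\|_\infty\le\int_G|u|.$$
Define
$$\|u\|_w=\max\Big(\|q/\sqrt w\|_{L^2(U)},\ \kappa^{-1/2}\|q/\sqrt w\|_{L^\infty(U)}\Big),$$
where $q$ must vanish wherever $w$ does. Let $H$ be an integer with
$$H\ge\max\big(\log\kappa,\ d\log(1+dTD\kappa),\ \log(3/\rho)\big).\tag{7}$$
Let $L=C_0^d$ for a large absolute integer $C_0\ge16$. Constants denoted $C$ in Sections E.1 and E.2 do not depend on $C_0$.

For an admissible $w$, let $\mathbf v=(v_i)$ be an orthonormal basis of $V$ in $L^2(wU)$, modulo null functions. Null functions vanish on $\{w>0\}$ by (6). Also by (6), $w\|\mathbf v\|^2\le\kappa$.

### E.1 One round

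**Lemma 14** *Let $w$ be admissible and supported in $B_{T-2\varrho}$, where $\varrho>0$. Let $\|u\|_w\le1$, and let $\ell\ge2$ be an integer. Draw $n=L\kappa\ell$ frequencies from $U$, and put $c_k=q(\omega_k)/n$.*

*With probability at least $1-e^{-\ell}$, we have $\sum_k|c_k|^2\le C/n$, and there is $u'$ with $\|u'\|_{w^{[2\varrho]}}\le8^{-d}$ such that*
$$\Big|u-\sum_kc_ke_{\omega_k}-u'\Big|\le C^d\Big(\frac T\varrho\Big)^{d/2}A\,(F+\tau)\ \text{ on }\mathcal X,\qquad A:=\frac{1+H/\ell}{\sqrt\kappa}.$$

**Proof** Let $\varsigma=qU-\sum_kc_k\delta_{\omega_k}$, and let $E=\int e_\omega\,\mathrm d\varsigma(\omega)$ be the sampling error. We exclude four events, each of probability at most $e^{-\ell}/4$ by Markov's inequality.

*Interpolating the error.* Let $\zeta=\int\mathbf v\,\mathrm d\varsigma$. We have $\|q\mathbf v\|\le\kappa$ and $\int\|q\mathbf v\|^2\,\mathrm dU\le\kappa$. Likewise, $|q|^2\le\kappa$ and $\int|q|^4\,\mathrm dU\le\kappa$. Lemma 9 with exponent $2\ell$ gives, outside two events,
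$$\|\zeta\|\le CL^{-1/2}\le1,\qquad\sum_k|c_k|^2\le C/n.\tag{8}$$
Let $f_i$ have coefficient $w\bar v_i$, and put $f=\sum_i\zeta_if_i$. Denote its coefficient by $q_f$. The measures $q_fU$ and $\varsigma$ have the same integrals against $V$, so $f=E$ on $Y$. Moreover $\|f\|_w\le\|\zeta\|$.

*Moments of the error.* Partition $\Omega$ by half-open cubes $b$ of side $\varrho$, and keep those with $w_b:=\sup_bw>0$. Let $E_b$ and $f_b$ be obtained by restricting $\varsigma$ and $q_fU$ to $b$. Put
$$Q(x)^2=\sum_b|E_b(x)|^2/w_b.$$
Both $|E(x)|$ and $Q(x)$ are norms of centered empirical means. Their summands are bounded by $\sqrt\kappa$ and have second moment at most 1. With $j=H+\ell$, Lemma 9 gives, for each fixed $x\in G$,
$$\mathbb E|E(x)|^{2j}\le(CA)^{2j},\qquad\mathbb EQ(x)^{2j}\le(CA)^{2j}.\tag{9}$$
By Jensen's inequality, the same bound holds for $[E]_x$.

The mass of $\varsigma$ is at most $2\sqrt\kappa$, so $x\mapsto[E]_x$ is $4\pi dT\sqrt\kappa$-Lipschitz. By (7), $\mathcal X$ has a $1/(dT\kappa)$-net with at most $e^H$ points. Hence, outside a third event,
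$$\sup_{x\in\mathcal X}[E]_x\le CA.\tag{10}$$

*Removing the peaks of $f$.* Let $Z\subset G$ be the lattice of spacing $1/(5T)$. For a function in $L^2$ with spectrum in $B_{2T}$, the sampling theorem identifies its squared Lebesgue norm with $(5T)^{-d}$ times its sum of squared moduli on $Z$. Therefore
$$\sum_{z\in Z}|f(z)|^2\le3^d\|\zeta\|^2,\qquad\sum_{z\in Z}\sum_i|f_i(z)|^2\le3^dN.\tag{11}$$
Put $\psi=\psi_{\varrho/2}$ and $t^2=(18T/\varrho)^dA^2$. Define
$$\mathcal A=t^{-2}\sum_{z\in Z}|f(z)|^2\psi(z)\psi(z)^*,\qquad h(x)=\langle\psi(x),\mathcal A(I+\mathcal A)^{-1}\psi(x)\rangle.$$
Then $0\le h\le1$, and $h$ has spectrum in $B_\varrho$. The operator $\mathcal A$ dominates each of its terms, so $1-h(z)\le(1+|f(z)|^2/t^2)^{-1}$. Thus $(1-h)|f|\le t$ on $Z$. Applying the sampling theorem to $(1-h)fK_T(\cdot-x)$ and to $K_T(\cdot-x)$ gives
$$[(1-h)f]_x\le t\qquad(x\in G).\tag{12}$$

Since $\mathcal A(I+\mathcal A)^{-1}\preceq\mathcal A$, we also have
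$$h\le t^{-2}\sum_z|f(z)|^2K_{\varrho/2}(\cdot-z)^2,\qquad\int_GK_{\varrho/2}^2\le(6T/\varrho)^d.$$
Set $\pi_z=|f(z)|^2/(3^d\|\zeta\|^2)$, or $\pi_z=0$ if $\zeta=0$. Let $Q_z^2$ be the mean of $Q^2$ for the probability density proportional to $K_{\varrho/2}(\cdot-z)^2$. Then
$$\int_Gh\le\frac{\|\zeta\|^2}{A^2}\le\kappa,\qquad\int_GhQ^2\le\frac{\|\zeta\|^2}{A^2}\sum_z\pi_zQ_z^2.$$

The $\pi_z$ are random, but they sum to at most 1. They are bounded by the deterministic numbers $\bar\pi_z=3^{-d}\sum_i|f_i(z)|^2$, which sum to at most $N\le e^H$. Hölder's inequality gives
$$\sum_z\pi_zQ_z^2\le\Big(\sum_z\bar\pi_zQ_z^{2j}\Big)^{1/j}.$$
By (9) and Jensen's inequality, the sum on the right has expectation at most $e^H(CA)^{2j}$. Outside a fourth event, we therefore have
$$\int_GhQ^2\le C\|\zeta\|^2.\tag{13}$$

*The new target.* Set $u'=f+h(E-f)$. The function $E-u'=(1-h)(E-f)$ vanishes on $Y$ and has spectrum in $B_T$. By (10) and (12), its local size on $\mathcal X$ is at most $CA+t$. Lemma 12 gives the claimed pointwise bound.

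It remains to bound the norm of $u'$. Let $I_b=w_b^{-1}\int_Gh|E_b-f_b|^2$. By Plancherel's identity, $\sum_bw_b^{-1}\int_G|f_b|^2\le\|\zeta\|^2$. With (13), this gives $\sum_bI_b\le C\|\zeta\|^2$.

Let $q_b$ be the coefficient of $h(E_b-f_b)$. Plancherel's identity and Cauchy–Schwarz yield
$$\int|q_b|^2\,\mathrm dU\le w_bI_b,\qquad\|q_b\|_\infty^2\le\Big(\int_Gh\Big)w_bI_b\le\kappa w_bI_b.$$
The support of $q_b$ lies in $\bar b+B_\varrho$, where $w^{[2\varrho]}\ge w_b$. Each frequency belongs to at most $4^d$ of these sets. Consequently,
$$\|u'\|_{w^{[2\varrho]}}\le\|f\|_w+2^d\Big(\sum_bI_b\Big)^{1/2}\le C2^d\|\zeta\|.$$
By (8), this is at most $8^{-d}$ when $C_0$ is large enough. ∎

### E.2 The final correction

**Lemma 15** *Let $w$ be admissible, and draw $n\ge16\kappa H$ frequencies from $U$. With probability at least $1-e^{-H}$, the following holds for all $u$ whose coefficient satisfies $\int|q|^2/w\,\mathrm dU\le1$. There are $c_k$ with*
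$$\sum_k|c_k|^2\le2/n,\qquad\Big|u-\sum_kc_ke_{\omega_k}\Big|\le C^d(F+\tau).$$

**Proof** Apply Lemma 10 to $w\mathbf v\mathbf v^*$. With the stated probability,
$$\int w|v|^2\,\mathrm dU\le\frac2n\sum_k|v(\omega_k)|^2\qquad(v\in V).$$
The functional $v\mapsto\int qv\,\mathrm dU$ can thus be written as $\sum_kc_kv(\omega_k)$ with $\sum_k|c_k|^2\le2/n$. The difference $u-\sum_kc_ke_{\omega_k}$ vanishes on $Y$ and is bounded by $1+\sqrt2$. Lemma 12 concludes. ∎

### E.3 Summary

**Parameters.** For a large absolute constant $C_1$, set
$$S=s(24/\varepsilon)^d,\qquad\kappa=\lceil(C_1/\varepsilon)^{2d}s\rceil,\qquad H=\Big\lfloor\frac{\beta m}{22L\kappa}\Big\rfloor.$$
Since $N\le10s(736/\varepsilon)^d$ and $U(B_r)\ge(\varepsilon/24)^d$, we have $\kappa\ge\max(S,2N/U(B_r))$. The right side of (7) is at most $Cd^2$ times the logarithm in (5), so (5) implies (7).

Write $\Lambda=\beta U+(1-\beta)\Lambda'$. We may realize the draws from $U$ as the initial terms of an infinite i.i.d. sequence. Except with probability $e^{-\beta m/8}\le e^{-H}$, at least $\beta m/2\ge11L\kappa H$ terms are observed. Reserve the first $L\kappa H$ for Lemma 15.

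**The rounds.** Let $w_0$ be given by Lemma 13, and let $u_0=g(1-F)$. By (2), $u_0$ has spectrum in $B_{T-6r}$, and both $\int_G|u_0|$ and $\int_G|u_0|^2$ are at most $S$. Hence $\|u_0\|_{w_0}\le\sqrt{2S}$.

For $0\le j<H$, set
$$\varrho_j=2^{-j}r,\qquad w_{j+1}=w_j^{[2\varrho_j]},\qquad\ell_j=1+\lceil2^{-j}H\rceil.$$
These weights are deterministic. They are admissible because $\sum_j2\varrho_j\le4r$.

At round $j$, apply Lemma 14 to $8^{dj}u_j/\sqrt{2S}$, and rescale its output to define $u_{j+1}$. Following Gross (2011), repeat with fresh frequencies until the round succeeds. By induction, $\|u_j\|_{w_j}\le8^{-dj}\sqrt{2S}$.

Let $N_j$ be the number of attempts at round $j$. Conditionally on the earlier rounds,
$$\mathbb Ee^{\ell_jN_j/2}\le\sum_{i\ge1}e^{i\ell_j/2}e^{-(i-1)\ell_j}\le e^{\ell_j}.$$
Since $\sum_j\ell_j\le4H$, we get $\mathbb P(\sum_j\ell_jN_j>10H)\le e^{-H}$. Outside this event, the rounds use at most $10L\kappa H$ frequencies.

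Finally, apply Lemma 15 to the rescaled $u_H$, with weight $w_H$. The total probability of failure is at most $3e^{-H}\le\rho$.

**Proof of (a).** Let $\eta=\sum_kc_ke_{\omega_k}$ be the sum of the successful rounds and the correction. Using $8^{-dH}\le\kappa^{-1}$, we obtain on $\mathcal X$
$$|\eta-u_0|\le C^d\sqrt{\frac S\kappa}\Big(1+\varepsilon^{-d/2}\sum_{j\ge0}8^{-dj}2^{jd/2}2^{j+1}\Big)(F+\tau)\le\frac{F+\tau}2,$$
provided $C_1$ is large enough. The batches are disjoint, so
$$\sum_k|c_k|^2\le\frac{CS}{L\kappa H}\sum_{j\ge0}64^{-dj}2^j\le\frac{CS}{\beta m}.$$
Thus $\eta=\Phi^*p$ with $p_k=\sqrt m\,c_k/\overline{\alpha(\omega_k)}$ on the frequencies used and $p_k=0$ elsewhere. This gives $\|p\|\le P$.

**Proof of (b).** Assume $\|\nu\|_{\rm low}>0$. Apply Lemma 15 to the function $u$ with coefficient $q=\hat\nu\,1_{B_{T-6r}}/(\sqrt2\|\nu\|_{\rm low})$. Then
$$\frac{\|\nu\|_{\rm low}}{\sqrt2}=\int\bar u\,\mathrm d\nu\le\sqrt{\frac{2m}{L\kappa H}}\,\|\Phi\nu\|+C^d\int(F+\tau)\,\mathrm d|\nu|,$$
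and $L\kappa H\ge\beta m/44$.

**Removing $\tau$.** For each $\tau>0$, both inequalities hold with probability at least $1-\rho$, with $F+\tau$ on their right sides. No constant depends on $\tau$. The events on which these conclusions hold decrease as $\tau\downarrow0$, so their intersection has probability at least $1-\rho$. On the intersection, compactness of $\{\|p\|\le P\}$ gives the conclusions with $\tau=0$.

For the last assertion of (a), note that $1-|g|(1-F)\ge\max(F,1-|g|)$. Subtracting $F/2$ leaves at least half of this maximum. ∎

## Appendix F. Signed clusters: proof of Proposition 4

A separation logarithmic in $d$ was obtained for Vandermonde matrices by Kunis et al. (2018). Here we need an interpolant with a bounded supremum norm.

**Claim.** *Let the groups have centers $z_l$ and satisfy the geometric assumptions of the proposition. For any $|\sigma_l|\le1$, there is $g_0$ with spectrum in $B_{R/3}$ and $|g_0|\le2$ that equals $\sigma_l$ on group $l$.*

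We work on $\mathbb R^d$ and allow infinitely many groups. On the torus, lift the groups periodically; the construction then yields a periodic function. By scaling, take $R=1/2$. Write
$$\|f\|_{z,t}=\sum_\gamma|\partial^\gamma f(z)|\,t^{|\gamma|}/\gamma!.$$

*Local interpolation.* In the variable $u=d(x-z_l)$, the norm $\|\cdot\|_{z_l,1/d}$ is the $\ell^1$ norm of the Taylor coefficients, and the group lies in $\|u\|_\infty\le1/2$. For a point $u^0$ of the group, telescoping each monomial gives
$$f=f(u^0)+\sum_j(u_j-u_j^0)f_j,\qquad\sum_j\|f_j\|\le2\|f\|.$$
Interpolate each $f_j$ on the remaining points, by induction. Since $\|u_j-u_j^0\|\le3/2$, this produces a polynomial $P_l$ of degree less than $k$ that equals $f$ on the group, with $\|P_l\|_{z_l,1/d}\le4^k\|f\|_{z_l,1/d}$. Constants are reproduced.

*Smoothing.* Let $n\ge2k+2$ be even. Let $\chi$ be the probability density proportional to $(n\sin(t/n)/t)^n$, and put $\chi_d=\chi^{\otimes d}$. Its spectrum lies in $B_{1/(2\pi)}\subset B_{R/3}$. By Bernstein's inequality, the normalizing factor of $\chi$ is at most 1. Hence $\chi(t)\le(n/|t|)^n$ and $\int|t|^k\chi\le(4n)^k$.

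On polynomials of degree less than $k$, with the norm $\|\cdot\|_{z_l,12kn}$, convolution with $\chi_d$ therefore differs from the identity by at most $(1+\frac1{3k})^k-1<\frac12$. So $P_l=\tilde P_l*\chi_d$ for a polynomial $\tilde P_l$. If $\|f\|_{z_l,1/d}\le1$, then
$$|\tilde P_l(y)|\le B\max\big(1,\|y-z_l\|_\infty/4n\big)^k,\qquad B=2(48knd)^k.$$

Suppose the centers are $8n$-separated, so that the cubes $Q_l=z_l+[-4n,4n)^d$ are disjoint. For data $f=(f_l)$ of norm at most 1 at each center, define
$$\mathcal Sf=\Big(\sum_l\tilde P_l1_{Q_l}\Big)*\chi_d.$$
Then $|\mathcal Sf|\le B$. For constant data, $|\mathcal Sf|\le1$.

Let $M(t)=\|\chi\|_{t,1/d}$, the one-dimensional norm. Bernstein's inequality in $L^1$ gives $\int M\le e^{1/d}$. Cauchy's estimate on a disc of radius 2 gives $M(t)\le15(2n/|t|)^n$ for $|t|\ge4$. The function $\sum_{l'}\tilde P_{l'}1_{Q_{l'}}-\tilde P_l$ vanishes on $Q_l$, so
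$$\|\mathcal Sf-P_l\|_{z_l,1/d}\le2B\int_{\|y\|_\infty\ge4n}\Big(\frac{\|y\|_\infty}{4n}\Big)^k\prod_jM(y_j)\,\mathrm dy\le CBd\,2^{-n}=:\theta.$$
Choose $n$ of order $k\log(2kd)$ so that $B\theta\le1/2$.

*Iteration.* Start from $f_l^0=\sigma_l$ and set $f_l^{i+1}=P_l^i-\mathcal Sf^i$, where $P_l^i$ interpolates $f_l^i$. The data $f^i$ have norm at most $\theta^i$. On group $l$ we have $\mathcal Sf^i=f_l^i-f_l^{i+1}$. Thus $g_0=\sum_i\mathcal Sf^i$ interpolates the $\sigma_l$, and $|g_0|\le1+B\theta/(1-\theta)\le2$. This proves the claim.

**Resolvability.** Take the $\sigma_l$ to be the signs, and set
$$g=\tfrac12g_0(3-|g_0|^2).$$
This is the cubic used in amplitude amplification (Berry et al., 2014). The function $g$ has spectrum in $B_R$ and interpolates the signs. It satisfies $|g|\le1$, because $|t(3-t^2)|\le2$ on $[0,2]$.

**The margin.** Fix $x$, and replace the nearest group by $\{x\}$. The new centers are $\Delta/2$-separated. After enlarging the constant in $\Delta$, the claim gives $g_0$ with spectrum in $B_{R/4}$ and $|g_0|\le2$, equal to 1 at $x$ and to 0 on the other groups.

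For each $x_i$ in the replaced group, averaging against $\vartheta_{R/8k}$ and using (1) gives $\xi_i\in B_{R/8k}$ with
$$|1-e_{\xi_i}(x-x_i)|\ge c\min(1,R\|x-x_i\|_\infty/k).$$
The function
$$f(y)=g_0(y)\,K_{R/8}(y-x)\prod_i\frac{1-e_{\xi_i}(y-x_i)}2$$
vanishes at all spikes, has spectrum in $B_{R/2}$, and satisfies $\int|f|^2\,\mathrm dy\le4(8/R)^d$. On $B_{R/2}$ we have $\vartheta_R\ge(4R)^{-d}$. Pairing $\hat f$ with $(I-\Pi)\psi_R(x)$ gives
$$|f(x)|^2\le F_R(x)\int|\hat f|^2/\vartheta_R\le4\cdot32^dF_R(x),$$
which proves (3). ∎

## Appendix G. Proof of Proposition 8

We use codes as cubature rules, following Kuperberg (2006). By Alon et al. (1986), there is a $(2k+1)$-wise independent law on $\{\pm1\}^d$, with uniform marginals and at most $2(2d)^k<2^d$ atoms. Let $\mu_0$ be its image under $y\mapsto ty$.

Consider a measure on $t\{\pm1\}^d$ with density $\sum_{I\subset\{1,\dots,d\}}b_I\prod_{j\in I}y_j$ relative to the uniform law. Its Fourier transform is
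$$\prod_j\cos(2\pi t\omega_j)\sum_Ib_I\prod_{j\in I}\big(-\mathrm i\tan(2\pi t\omega_j)\big).$$
For $\mu_0$, we have $b_\emptyset=1$, $b_I=0$ when $1\le|I|\le2k+1$, and $|b_I|\le1$ for all $I$.

We seek a second measure with $b'_\emptyset=1$, whose other coefficients are real and vanish unless $|I|\in\{2k,2k+1\}$. Equating the real and imaginary parts of the transforms at $\omega_1,\dots,\omega_m$ gives one linear system for each of these two sizes.

Divide each system by $(2\pi t)^{|I|}$. As $t\to0$, its right side is $O(t^2)$. Its matrix tends, up to sign, to the matrix of the monomials $\prod_{j\in I}\omega_j$ evaluated at the $m$ frequencies. These monomials are linearly independent, $\Lambda$ has a density, and $m\le\binom d{2k}\le\binom d{2k+1}$. Both limits therefore have full row rank almost surely.

So almost surely, for all small enough $t$, the systems have solutions with $b'_I=O(t^2)$. The resulting density is positive. It defines a probability measure with $2^d$ atoms and the same measurements as $\mu_0$. Taking $m=\binom d{2k}$, a small enough deterministic $t$ makes this happen with probability at least $0.99$. The same $t$ works for every smaller $m$. ∎
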